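\documentclass{article}
\usepackage[margin=1.5in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Dm}{D_{(\sigma,\mathbf{T})}}

\title{\bf Maximum Multiscale Entropy \\ without the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Gibbs--Boltzmann distribution has the largest entropy among all distributions with the same mean energy. Asadi and Abbe ('20) extended this fact to weighted sums of entropies at several scales, showing that the unique optimizer is the output of a renormalization procedure. This paper gives a short proof of their theorem. Adding a scale to the procedure multiplies the densities of its output at all scales by one common factor. It follows in one line that a weighted product of these densities is proportional to the Boltzmann factor, and the theorem then reduces to the non-negativity of relative entropy. The proof uses no chain rule, conditional entropy or R\'enyi divergence. It treats Shannon, differential and relative entropy together, for arbitrary scale transformations.
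\end{abstract}

\section{Introduction}\label{sec:intro}
A system with many degrees of freedom can often be observed at several resolutions. An image can be averaged over larger and larger blocks, and a neural network can be cut off at smaller and smaller depths. A distribution $P$ of the whole system $W$ then induces distributions $P_1=P,P_2,\dots,P_d$ of successively coarser descriptions, each with its own entropy.

A \emph{multiscale entropy} is a weighted sum of these entropies. For example, given a prior $Q$, an energy $f$ and weights $\sigma_1>0$, $\sigma_2,\dots,\sigma_d\geq 0$, one may ask which $P$ minimizes
\begin{equation}\label{eq:intro}
  \E[f(W)]+\sigma_1D(P_1\|Q_1)+\dots+\sigma_dD(P_d\|Q_d).
\end{equation}
The main result of Asadi and Abbe \cite[Theorems 1 and 2]{AA} answers this question and its counterparts for Shannon and differential entropy. Starting from a Gibbs distribution, one alternately coarse-grains and renormalizes, and then returns to the finest scale through conditional distributions. The result $P^\star$ is the unique optimizer.

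For $d=1$ this is the classical maximum entropy principle \cite{Jaynes}, which can be proved by a substitution. The Gibbs distribution has density $p^\star\propto e^{-f/\sigma_1}$ with respect to $Q$, and writing $f=c-\sigma_1\log p^\star$ turns \eqref{eq:intro} into $c+\sigma_1D(P\|P^\star)$. The same substitution works for every $d$, and gives $c+\sum_i\sigma_iD(P_i\|P_i^\star)$, provided the densities $p_i^\star=\mathrm{d}P_i^\star/\mathrm{d}Q_i$ satisfy the \emph{balance equation}
\begin{equation}\label{eq:introbalance}
  (p_1^\star)^{\sigma_1}(p_2^\star)^{\sigma_2}\cdots(p_d^\star)^{\sigma_d}\propto e^{-f}.
\end{equation}

The case of two scales shows why this equation holds. Let $u\propto e^{-f/\sigma_1}$ be the Gibbs density and let $m$ be the density of its coarse marginal. If we reweight the distribution by a function $\rho$ of the coarse variable, the two densities become $\rho u$ and $\rho m$, and
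\[
  (\rho u)^{\sigma_1}(\rho m)^{\sigma_2}=\left(\rho^{\sigma_1+\sigma_2}m^{\sigma_2}\right)u^{\sigma_1}.
\]
The factor in parentheses is constant when $\rho m\propto m^{\sigma_1/(\sigma_1+\sigma_2)}$, which is exactly the renormalization step of \cite{AA}. Each further scale is handled by the same cancellation.

\subsection{Contributions of this paper}
\begin{enumerate}[(I)]
  \item We prove the theorem of Asadi and Abbe by this cancellation and substitution. Theorem \ref{thm:main} is stated for general reference measures, and Theorems 1 and 2 of \cite{AA} are its special cases, Corollaries \ref{cor:entropy} and \ref{cor:relative}. The only fact about entropy that we use is Gibbs' inequality.
  \item We use the same reweighting in Theorem \ref{thm:gauss} to show that the procedure preserves Gaussians, with no computation on block matrices.
\end{enumerate}
The excess risk bounds for neural networks in \cite{AA} are applications of the main theorem, and we do not revisit them.

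\subsection{Further relations with prior work}
\paragraph{\bf Proofs by the chain rule.} The proof in \cite{AA} extends an argument given for decimation in \cite{AAchain}. It first absorbs the energy into a relative entropy. At every scale it then splits off a conditional relative entropy by the chain rule, and merges the remainder with the next term through an identity involving a R\'enyi entropy or divergence. Asadi \cite[Theorem 7]{Asadi} later organized these steps into an induction and, applying the chain rule once more, showed that the gap to the optimum is itself a multiscale relative entropy. The form of identity \eqref{eq:gap} below is therefore due to him.\footnote{The constant is written there without the weights $s_i$ that appear in \eqref{eq:gap}. The case $d=1$ shows that they are needed. The optimizer is not affected.} We reach that identity without the splitting, merging and resummation. Our induction involves no entropies, and the competing distribution $P$ appears only in the final substitution.

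\paragraph{\bf Optimizing one level at a time.} For finite product spaces, Camilli, Contucci and Mingione \cite[Proposition 3]{CCM} give a short proof by dynamic programming. They write the objective in terms of conditional entropies and solve a conditional Gibbs problem at each level, whose value is the energy for the next level. They allow arbitrary positive weights on the conditional entropies, a wider range of weights than in \cite{AA} or here. To carry that method to general spaces and maps, one must disintegrate every competitor, invoke the chain rule in that generality, and integrate the conditional optimal values. Our proof has none of these steps, in the finite case or in general.

\paragraph{\bf Self-affine sets.} Weighted sums of entropies of projections were maximized much earlier in dimension theory, where the optimal weights are products of powers of iterated sums over fibers; see McMullen \cite{McMullen} and Kenyon and Peres \cite{KP}. Closest to our argument, Barral and Feng \cite[Theorem 1.2, (1.7) and (1.9)]{BF} record two-scale versions of both the reweighting formula and the balance equation, up to bounded factors, for weighted equilibrium states on full shifts. There they are properties of an optimizer that is found through a conditional variational principle. We do not claim these formulas as new. Our contribution is to read the balance equation directly off the algorithm and to deduce the whole theorem from it.

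\paragraph{\bf Convex free energies and proportional fitting.} Writing a Boltzmann factor as a product of powers of marginals is a familiar optimality condition in variational inference, where it is called reparameterization or admissibility \cite{WJW,WYM}. Replacing one marginal through multiplication by a ratio of densities is the basic step of iterative proportional fitting; see \cite{Csiszar}.

\section{Multiscale entropies}\label{sec:defs}
For distributions $P$ and $Q$ on the same space, let $D(P\|Q)\triangleq\E_P[\log(\mathrm{d}P/\mathrm{d}Q)]$ if $P\ll Q$, and $D(P\|Q)\triangleq\infty$ otherwise. The integrand has an integrable negative part, and \emph{Gibbs' inequality} states that $D(P\|Q)\geq0$, with equality only if $P=Q$.\footnote{With $x=\mathrm{d}P/\mathrm{d}Q$, these facts follow from $\E_P[1/x]\leq1$ and the bound $\log x\geq1-1/x$, which is strict unless $x=1$.}

As in \cite{AA}, let $\W=\W^{(1)},\dots,\W^{(d)}$ be standard Borel spaces, and let $\mathbf{T}=(T_i)_{i=1}^{d-1}$ be measurable \emph{scale transformations} $T_i:\W^{(i)}\to\W^{(i+1)}$. Put $W^{(1)}\triangleq W$ and $W^{(i+1)}\triangleq T_i(W^{(i)})$. When $W\sim P$, we write $P_i$ for the distribution of $W^{(i)}$. A function on $\W^{(k)}$ is also regarded as a function on every finer space, by composition with the $T_i$. Fix $\sigma_1>0$ and $\sigma_2,\dots,\sigma_d\geq0$, and let
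\[
  s_k\triangleq\sigma_1+\dots+\sigma_k.
\]

\begin{definition}[Multiscale entropies \cite{AA}]
With $H$ and $h$ denoting Shannon and differential entropy, let
\begin{gather*}
  H_{(\sigma,\mathbf{T})}(P)\triangleq\sum_{i=1}^d\sigma_iH(P_i),\qquad
  h_{(\sigma,\mathbf{T})}(P)\triangleq\sum_{i=1}^d\sigma_ih(P_i),\\
  \Dm(P\|Q)\triangleq\sum_{i=1}^d\sigma_iD(P_i\|Q_i).
\end{gather*}
Here and below, terms and factors with $\sigma_i=0$ are omitted.
\end{definition}

\begin{example}[Decimation]
Let $W=(W_1,\dots,W_d)$ list the layers of a neural network, and let each $T_i$ delete the last remaining layer. Then $W^{(i)}=(W_1,\dots,W_{d-i+1})$.
\end{example}

Up to sign, the three entropies differ only in the measure against which densities are taken. We therefore fix a nonzero $\sigma$-finite measure $\nu_i$ on each $\W^{(i)}$ and write $p_i\triangleq\mathrm{d}P_i/\mathrm{d}\nu_i$. Densities are chosen finite everywhere, and $\rho\,\nu$ denotes the measure with density $\rho$ with respect to $\nu$.

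\begin{definition}[Multiscale free energy]
For a measurable $g:\W\to\mathbb{R}$, let
\[
  F(P)\triangleq\E_P\left[g+\sum_{i=1}^d\sigma_i\log p_i\right],
\]
with $F(P)\triangleq\infty$ if one of these densities does not exist.
\end{definition}
This single expectation equals the sum of the separate expectations whenever that sum is defined. We read the objectives of the next section in the same way, so that no competitor has to be excluded because of an expression $\infty-\infty$.

\section{Maximum multiscale entropy}\label{sec:main}
Algorithm \ref{alg} is the procedure of \cite{AA}, written with the reference measures $\nu_i$. Each $Z_k>0$ is the normalizing constant of $U_k$, and $K_i$ is the conditional distribution of $W^{(i)}$ given $W^{(i+1)}$ when $W^{(i)}\sim U_i$. In particular,
\begin{equation}\label{eq:kernel}
  M_{i+1}K_i=U_i.
\end{equation}

\begin{algorithm}
  \caption{Renormalization procedure of Asadi and Abbe}\label{alg}
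  \begin{algorithmic}[1]
    \State $U_1\gets Z_1^{-1}e^{-g/\sigma_1}\,\nu_1$ \Comment{Gibbs distribution}
    \For{$k=2$ \textbf{to} $d$}
      \State $M_k\gets U_{k-1}\circ T_{k-1}^{-1}$, \quad $m_k\gets\mathrm{d}M_k/\mathrm{d}\nu_k$ \Comment{Coarse-graining}
      \State $U_k\gets Z_k^{-1}m_k^{s_{k-1}/s_k}\,\nu_k$ \Comment{Renormalization}
    \EndFor
    \State \textbf{return} $P^\star=U_dK_{d-1}\cdots K_1$ \Comment{Refinement}
  \end{algorithmic}
\end{algorithm}

Line 5 draws $W^{(d)}$ from $U_d$, then draws $W^{(d-1)},\dots,W^{(1)}$ in turn from $K_{d-1},\dots,K_1$, and returns the distribution of the last draw.\footnote{By \eqref{eq:kernel}, the relation $U_{i+1}\ll M_{i+1}$ and descending induction, the draw at scale $i+1$ has a distribution absolutely continuous with respect to $M_{i+1}$. Hence the version of $K_i$ is immaterial, and the draws satisfy $W^{(i+1)}=T_i(W^{(i)})$ almost surely, as the notation requires.} We call the algorithm \emph{well defined} if the densities $m_k$ exist and the constants $Z_k$ are finite. This is implicit in \cite{AA}, since otherwise there is no output.

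\begin{theorem}\label{thm:main}
If Algorithm \ref{alg} is well defined, then its output $P^\star$ is the unique minimizer of $F$. More precisely, for every distribution $P$ on $\W$, the value $F(P)$ exists in $(-\infty,\infty]$ and
\begin{equation}\label{eq:gap}
  F(P)=\Dm(P\|P^\star)-\sum_{i=1}^ds_i\log Z_i.
\end{equation}
\end{theorem}
\noindent
The proof is in Appendix \ref{app:main}. It also shows that the refinement phase can be dispensed with. The output is reached by starting from $P=U_1$ and applying
\[
  P\gets Z_k^{-1}\,p_k^{-\sigma_k/s_k}\,P\qquad\text{for }k=2,\dots,d,
\]
where $p_k$ is the scale $k$ density of the current $P$.

\subsection{Shannon and differential entropy}
Let $f:\W\to\mathbb{R}$ be measurable and let $\lambda>0$. Take $g=\lambda f$, and take for the $\nu_i$ counting measures on countable spaces or Lebesgue measures on Euclidean ones. Then $-\E_P[\log p_i]$ is $H(P_i)$ or $h(P_i)$, respectively. Line 4 raises $M_k$ to the power $s_{k-1}/s_k$ and normalizes, which gives the \emph{scaled distribution} of \cite{AA}. Thus Algorithm \ref{alg} is Algorithm 1 of that paper,\footnote{The initial Gibbs distribution is displayed in \cite[Section 3.1]{AA} with a factor $Q(w)$. These two problems have no prior, and the proof there uses the Gibbs distribution without that factor, as we do.} and Theorem \ref{thm:main} reads as follows.

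\begin{corollary}[{\cite[Theorem 1]{AA}}]\label{cor:entropy}
Whenever it is defined, the output of Algorithm \ref{alg} is the unique maximizer of $H_{(\sigma,\mathbf{T})}(P)-\lambda\E_P[f]$ in the discrete case, and of $h_{(\sigma,\mathbf{T})}(P)-\lambda\E_P[f]$ in the continuous case.
\end{corollary}

\subsection{Relative entropy}
Now let $Q$ be a prior on $\W$, and take $g=f/\lambda$ and $\nu_i=Q_i$. Recall that the \emph{tilted distribution} $(M,Q)_\theta$ is the normalized geometric mean $M^\theta Q^{1-\theta}$.

\begin{corollary}[{\cite[Theorem 2]{AA}}]\label{cor:relative}
Suppose that the Gibbs distribution exists, that is, $\E_Q[e^{-f/(\lambda\sigma_1)}]<\infty$. Then Algorithm \ref{alg} is well defined, and its output is the unique minimizer of
\[
  \E_P[f]+\lambda\Dm(P\|Q).
\]
Line 4 computes $(M_k,Q_k)_{s_{k-1}/s_k}$, so the procedure is Algorithm 2 of \cite{AA}. For decimation it is the Marginalize-Tilt algorithm of \cite{AAchain}.
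\end{corollary}
\noindent
The routine verifications are in Appendix \ref{app:main}. In both corollaries, if $\mu=\E_{P^\star}[f]$ is finite, then $P^\star$ is also the unique optimizer of the multiscale entropy subject to $\E_P[f]=\mu$, because the energy term is constant under this constraint.

\section{Multivariate Gaussians}\label{sec:gauss}
It is shown in \cite[Theorem 3]{AA} that for decimation, Gaussian inputs lead to a Gaussian output. In terms of reweighting, the reason is that each scale adds a quadratic polynomial to the log-density. This applies equally to other linear maps, such as block averages. Gaussians are understood to be nondegenerate.

\begin{theorem}\label{thm:gauss}
Let the $T_i$ be surjective linear maps between Euclidean spaces. Suppose that the $\nu_i$ are Lebesgue measures, or that $\nu_i=Q_i$ for a Gaussian $Q$. If $U_1$ is Gaussian, then Algorithm \ref{alg} is well defined and $P^\star$ is Gaussian.
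\end{theorem}
\noindent
The proof is in Appendix \ref{app:gauss}.

\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:main}

\begin{lemma}[Balance equation]\label{lem:balance}
If Algorithm \ref{alg} is well defined, then its output has densities $p_1^\star,\dots,p_d^\star$, and
\begin{equation}\label{eq:balance}
  \prod_{i=1}^d(p_i^\star)^{\sigma_i}=e^{-g}\prod_{i=1}^dZ_i^{-s_i}\qquad\nu_1\text{-a.e.}
\end{equation}
In particular $p_1^\star>0$ $\nu_1$-a.e., so $P^\star$ and $\nu_1$ have the same null sets.
\end{lemma}

\begin{proof}
We use induction on $d$. The case $d=1$ is line 1. For $d\geq2$, let $R$ be the output for the first $d-1$ scales, with densities $r_1,\dots,r_{d-1}$. By \eqref{eq:kernel},
\[
  R=M_dK_{d-1}\cdots K_1,\qquad\text{while}\qquad P^\star=U_dK_{d-1}\cdots K_1.
\]
Thus $R$ has density $r_d=m_d$ at scale $d$. This density is positive $R$-a.s., hence $\nu_1$-a.e. The two sampling schemes differ only in the distribution of the first draw $W^{(d)}$, so
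\begin{equation}\label{eq:reweight}
  P^\star=\rho R,\qquad\text{where}\quad\rho\triangleq\frac{\mathrm{d}U_d}{\mathrm{d}M_d}=Z_d^{-1}m_d^{-\sigma_d/s_d},
\end{equation}
with $\rho\triangleq0$ where $m_d=0$. For every $i\leq d$, the weight $\rho$ is a function of $W^{(i)}$. Therefore $P_i^\star(A)=\E_R[\rho\,\mathbf{1}_A(W^{(i)})]=\int_A\rho\,r_i\,\mathrm{d}\nu_i$ for all measurable $A$, that is, $p_i^\star=\rho\,r_i$. Consequently, $\nu_1$-a.e.,
\[
  \prod_{i=1}^d(p_i^\star)^{\sigma_i}
  =\rho^{s_d}\,m_d^{\sigma_d}\prod_{i=1}^{d-1}r_i^{\sigma_i}
  =Z_d^{-s_d}\prod_{i=1}^{d-1}r_i^{\sigma_i},
\]
and the induction hypothesis gives \eqref{eq:balance}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
If $P\not\ll\nu_1$, both sides of \eqref{eq:gap} are infinite. Otherwise $P\ll P^\star$ by Lemma \ref{lem:balance}, so $P_i\ll P_i^\star\ll\nu_i$, and $p_i$ and $p_i^\star$ are positive $P$-a.s. Solving \eqref{eq:balance} for $g$ gives
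\[
  g+\sum_{i=1}^d\sigma_i\log p_i=\sum_{i=1}^d\sigma_i\log\frac{p_i}{p_i^\star}-\sum_{i=1}^ds_i\log Z_i\qquad P\text{-a.s.}
\]
Each term on the right has an integrable negative part, and taking expectations yields \eqref{eq:gap}. Finally, $\Dm(P\|P^\star)$ vanishes for $P=P^\star$, and by Gibbs' inequality it is at least $\sigma_1D(P\|P^\star)>0$ for every other $P$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:relative}]
Put $\theta=s_{k-1}/s_k\in(0,1]$. We have $Z_1<\infty$ by assumption. For $k\geq2$, the relation $U_{k-1}\ll Q_{k-1}$ gives $M_k\ll Q_k$, and $m_k^\theta\leq1+m_k$ gives $Z_k\leq2$. So the algorithm is well defined. The objective equals $\lambda F$, and Theorem \ref{thm:main} applies.

If $Q_k$ has density $q_k$ with respect to some dominating measure, then $M_k$ has density $m_kq_k$, and $(m_kq_k)^\theta q_k^{1-\theta}=m_k^\theta q_k$. Hence $U_k=(M_k,Q_k)_\theta$. For decimation, line 3 takes the marginal of the first $d-k+1$ layers, and $K_i$ appends $W_{d-i+1}$ according to its conditional distribution given $W_1,\dots,W_{d-i}$ under $U_i$. These are the steps of the Marginalize-Tilt algorithm.
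\end{proof}

\section{Proofs for Section \ref{sec:gauss}}\label{app:gauss}

\begin{proof}[\bf Proof of Theorem \ref{thm:gauss}]
The case $d=1$ is the hypothesis. For $d\geq2$, the output $R$ for the first $d-1$ scales is Gaussian by induction, and so is its surjective linear image $M_d$. In the case of a prior, $Q_d$ is Gaussian too. Hence $m_d$ exists and $\log m_d$ is a polynomial of degree at most two. The constant $Z_d$ is finite: in the Lebesgue case it is the integral of a positive power of a Gaussian density, and in the other case Corollary \ref{cor:relative} applies. By \eqref{eq:reweight}, the Lebesgue density of $P^\star$ is the exponential of a polynomial of degree at most two. Since this density is integrable, the quadratic part is negative definite, and $P^\star$ is Gaussian.
\end{proof}

\end{document}
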